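# Global Convergence Guarantees for Feature Learning on Arbitrary Data and at Every Output Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient flow (GF) on the hidden weights of a wide neural network (NN) in the mean-field scaling, with Gaussian initialization and fixed output weights $\pm\hat c$. Chen, Vanden-Eijnden and Bruna proved that the squared loss decays at a linear rate if the inputs are linearly independent and $\hat c$ is large. For ReLU networks we remove both hypotheses. For every finite training set and every $\hat c>0$, a sufficiently large finite width ensures, with high probability, linear-rate convergence to a global minimizer. Unless the label vector lies in one of finitely many proper subspaces, the rate does not depend on the width. For linearly independent inputs and nonzero labels, we also remove the condition on $\hat c$ for softplus and ELU, and we extend this to partially-trained three-layer networks. The widths we require are very large, and we show that a width exponential in $1/\hat c^2$ can be necessary.

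## 1 Introduction

The most general explanation of why gradient methods fit data with a wide NN is perturbative. If the output of the network is scaled up enough, the loss vanishes before the neurons have moved far, and training resembles a kernel method [3, 4, 5]. The mean-field (MF) scaling [6, 7] allows the neurons to travel, but its general convergence theorems for noiseless GF are conditional: they show that a limit, if there is one, is a global minimizer [6, 8, 9].

Chen, Vanden-Eijnden and Bruna [1] obtained an unconditional guarantee at finite width in the MF scaling. Let $G$ be the Gram matrix of the $n$ inputs. Their Theorem 1 gives linear-rate convergence with probability $1-\delta$ at width $m\ge C(1+\hat c^2)\log(n/\delta)$, provided that

$$\lambda_{\min}(G)>0\qquad\text{and}\qquad \hat c\ \ge\ \hat c_0\,\lambda_{\max}(G)/\lambda_{\min}(G).\tag{1}$$

Each condition is a real limitation. First, for a shallow NN on $\mathbb R^d$, positive definiteness forces $n\le d$. Second, the lower bound on $\hat c$ serves to keep the average displacement of the neurons small. It excludes the regime of small $\hat c$, in which the neurons must move much farther than their initial size.

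In this work, we prove global convergence without (1), for the same model, initialization and algorithm.

### 1.1 Summary of main contributions

All convergence statements below hold with high probability once the width exceeds a finite threshold.

1. For ReLU and leaky ReLU, **any training set** and **any $\hat c>0$**, the weights converge to a global minimizer and the excess loss decays at a linear rate. For generic labels the rate is independent of the width. For all labels the excess loss is $O(1/t)$, uniformly in the width (Theorem 1).
2. If $G$ is positive definite and no label is zero, a width-independent linear rate also holds for softplus and ELU at every $\hat c>0$, and for GELU and SiLU at all small $\hat c$ (Theorem 2). This carries over to the three-layer model of [1] (Theorem 3).

We also give three linearly independent inputs on which GF fails with probability at least $1/2$ unless the width is $e^{\Omega(1/\hat c^2)}$ (Theorem 4). Thus the condition on $\hat c$ cannot be dropped from [1] while keeping its width bound.

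### 1.2 Related works

**Lazy training.** At a large output scale, linear rates are known for pairwise non-parallel inputs and polynomial width [4, 5]. These arguments need the tangent kernel to stay near its initial value. The sequel [2] to [1] proves a linear rate for the infinite-width three-layer model, under assumptions that keep its kernel positive definite.

**Mean-field theory.** Chizat and Bach [6] exclude non-optimal limits by finding a set of neurons that would escape to infinity. Petit, Poon and Peyré [9] recently extended this mechanism to many activations, still assuming that the flow converges. Glasgow and Bruna [10] transfer guarantees to finite width, assuming a decay rate for the MF loss. Langevin dynamics admits rates [11], but it changes the algorithm and the objective. We borrow the escape idea from [6]. Our setting is narrower than that of [6, 9], since the data are finite and the output layer is fixed, and in it we prove convergence instead of assuming it.

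**Small initialization.** For ReLU, a small $\hat c$ is equivalent to a small initialization. With both layers trained, convergence in this regime is known for orthogonal inputs [12]. Dana, Pillaud-Vivien and Bach [13] prove it at any scale and logarithmic width for nearly orthogonal inputs with nonzero labels, which covers random data when $d\gtrsim n^2$. They use the fact that a nonzero output requires active neurons, and the last phase of our proofs builds on this observation. Boursier and Flammarion [14] show that, with both layers trained from a small initialization dominated by the output weights, early alignment [15] can prevent interpolation at *every* width. Theorem 1 shows that this cannot happen in the model of [1].

**Products of projections.** Kirchheim, Kopecká and Müller [17] bound the diameter of an orbit of projections in terms of its squared steps. Güntürk and Thao [16] prove that arbitrary products of relaxed projections onto finitely many subspaces of $\mathbb R^n$ have orbits of finite length, for relaxation parameters bounded away from $0$ and $2$. Our Lemma 3 is a continuous-time relative of these results, and we prove it in full. To our knowledge, the link with the training of ReLU networks is new.

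## 2 Problem setup

### 2.1 Model

Let $(x_a,y_a)_{a\in[n]}$ be the training set and $\Phi:\mathbb R^d\to\mathbb R^D$ an embedding. Taking $\Phi(x)=x$ gives a shallow NN. Let $X\in\mathbb R^{n\times D}$ have rows $\Phi(x_a)^\top/\sqrt D$, assume $X\ne0$, and put $G=XX^\top$. With $\sigma$ applied entrywise, the pre-activations, outputs, residual and loss are

$$h_i=Xw_i,\qquad f=\frac1m\sum_{i=1}^m c_i\,\sigma(h_i),\qquad r=f-y,\qquad \mathcal L=\tfrac12\|r\|^2 .$$

Every output vector lies in $V=\operatorname{span}\{\sigma(Xw):w\in\mathbb R^D\}$. The least loss over all widths and all weights is therefore $\mathcal L^*=\frac12\operatorname{dist}(y,V)^2$. We write $\mathcal E=\mathcal L-\mathcal L^*$ for the excess loss. The initialization is that of [1].

**Assumption 1.** We have $c_i=\hat c s_i$, where $\hat c>0$ and the $s_i$ are uniform signs, and $w_i(0)\sim\mathcal N(0,I_D)$. All these variables are independent.

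### 2.2 Training with gradient flow

Throughout, $\sigma$ is $L$-Lipschitz and is $C^1$ outside a finite set of *kinks*. A *GF trajectory* is a locally absolutely continuous curve that satisfies, for almost every $t\ge0$,

$$\dot w_i=-c_iX^\top(\xi_i\odot r).\tag{2}$$

Here $\odot$ is the entrywise product, and $\xi_{ia}=\sigma'(h_{ia})$ away from kinks. At a kink, $\xi_{ia}$ may be any point of the smallest interval containing $0$ and the Clarke subdifferential of $\sigma$. For ReLU this interval is $[0,1]$. The definition includes both the convention of [1] and the Clarke subgradient flow. Solutions need not be unique, and our results hold for all of them.

A level set of a function of $t$ has at most countably many isolated points. At its other points, the derivative vanishes if it exists. Hence, for almost every $t$,

$$\dot h_{ia}=0\quad\text{whenever $h_{ia}$ is a kink}.\tag{3}$$

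It follows that $\frac{d}{dt}\sigma(h_i)=\xi_i\odot\dot h_i$, and so

$$-\dot{\mathcal L}=\frac1m\sum_{i=1}^m\|\dot w_i\|^2.\tag{4}$$

In particular the speeds are bounded, so local solutions, which exist by [18, Ch. 2], extend to all $t\ge0$.

**Feature learning.** At all times, $\frac1m\sum_i\|h_i(t)-h_i(0)\|\ge\|f(t)-f(0)\|/(L\hat c)$. Fitting fixed nonzero labels with a small $\hat c$ thus requires an average displacement of order at least $1/\hat c$, while the $h_i(0)$ are of order one.

## 3 Convergence analysis

### 3.1 Homogeneous activations and arbitrary data

**Assumption 2.** $\sigma(z)=\max\{z,\beta z\}$ for some $\beta\in[-1,1)$.

Partition $\mathbb R^D$ into *cells* according to the value of $\operatorname{sign}(Xw)\in\{-1,0,1\}^n$. For a family $\mathcal J$ of cells, set

$$V_{\mathcal J}=\operatorname{span}\{\sigma(Xw):w\in F,\ F\in\mathcal J\},\qquad V_\emptyset=\{0\}.$$

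We call $y$ *generic* if its orthogonal projection onto $V$ lies in no $V_{\mathcal J}\neq V$. The non-generic label vectors form a finite union of proper subspaces. If $G$ is positive definite, $y$ is generic exactly when no label is zero.

**Theorem 1 (Arbitrary data and output scale).** *Suppose that Assumptions 1 and 2 hold. For any $X$, $y$ and $\hat c>0$, there are $C,\rho>0$ with the following property. If $\delta\in(0,1)$ and $m\ge C\log(2/\delta)$, then with probability at least $1-\delta$, every GF trajectory converges to a global minimizer and satisfies, for all $t\ge0$,*

$$\mathcal E^t\le\mathcal E^0\min\Big\{e^{-\rho t/m},\ \frac1{1+\rho\,\mathcal E^0t}\Big\}.\tag{5}$$

*If $y$ is generic, then moreover*

$$\mathcal E^t\le\mathcal E^0e^{-\rho t}.\tag{6}$$

*The constants depend only on $G$, $y$, $\hat c$ and $\beta$.*

The bounds $\mathcal E^t\le1/(\rho t)$ and (6) do not involve $m$, so they pass to any infinite-width limit of the loss curves.

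The proof is in Appendix C. Its starting point is that the residual solves a linear equation whose matrix is a time-dependent mixture of *finitely many* positive semi-definite matrices, one per cell. This gives a length bound that requires no lower bound on the kernel.

**Lemma 1.** *Under Assumption 2, there is $\Gamma$, depending only on $G$ and $\beta$, such that for every width, all $c_i\in\{\pm\hat c\}$, all labels, every GF trajectory and all $t_1\le t_2$,*

$$\frac1m\sum_{i=1}^m\int_{t_1}^{t_2}\|\dot w_i\|\,dt\ \le\ \frac{\Gamma}{\hat c}\sqrt{\mathcal L^{t_1}-\mathcal L^{t_2}}.$$

By Lemma 1, training splits into a bounded number of stages, in each of which $r$ is almost constant. For each stage we find a group of neurons, far out in the Gaussian tail, whose directions the earlier stages have barely changed. This group keeps moving, which bounds the duration of the stage. Once the residual is small, the well-populated cells must span $y$, and this gives a Polyak–Łojasiewicz inequality for the rest of training.

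#### 3.1.1 Example: Shallow neural networks with any number of samples

**Corollary 1.** *Let $\Phi(x)=x$ and $d\ge2$, let $n$ and $\hat c>0$ be arbitrary, and suppose that Assumptions 1 and 2 hold. If the inputs are nonzero and no two are parallel, then (5) holds with $\mathcal L^*=0$. For any fixed nonzero labels, (6) holds with $\mathcal L^*=0$ for Lebesgue-almost every $(x_1,\dots,x_n)$. The width and the probability are as in Theorem 1.*

Hidden biases are covered by appending a constant coordinate to $x$. The first conclusion then only requires distinct inputs.

### 3.2 Non-homogeneous activations

When $G$ is positive definite, we can replace homogeneity by the requirement that $\sigma$ be active on a half-line and bounded elsewhere.

**Assumption 3.** There are $z_0,\sigma_0\in\mathbb R$, $b\ge0$ and $K>0$ such that $\sigma$ is $C^1$ with $\sigma'\ge K$ on $(z_0,\infty)$, and $|\sigma-\sigma_0|\le b$ on $(-\infty,z_0]$. In addition, $\min_a|y_a|>b\hat c$.

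For ReLU we can take $b=0$. For softplus and ELU, $b$ becomes arbitrarily small as $z_0\to-\infty$. These three activations thus satisfy Assumption 3 for every $\hat c>0$ and all nonzero labels. For GELU and SiLU we can take $z_0=0$ and $b=-\sigma_0=0.14$, which covers all $\hat c\le7\min_a|y_a|$.

**Theorem 2 (Non-homogeneous activations).** *Suppose that Assumptions 1 and 3 hold and that the spectrum of $G$ lies in $[\lambda_1,\lambda_2]\subset(0,\infty)$. There are $C,\rho>0$ such that if $\delta\in(0,1)$ and $m\ge C\log(2/\delta)$, then with probability at least $1-\delta$, every GF trajectory satisfies $\mathcal L^t\le\mathcal L^0e^{-\rho t}$ for all $t\ge0$. The constants depend only on $n,\lambda_1,\lambda_2,y,\hat c$ and $\sigma$.*

The proof, in Appendix D, replaces Lemma 1 by the following estimate. It holds for every activation allowed in Section 2.2.

**Lemma 2.** *If the spectrum of $G$ lies in $[\lambda_1,\lambda_2]\subset(0,\infty)$, then along every GF trajectory and for all $t_1\le t_2$,*

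$$\|r(t_2)-r(t_1)\|^2\le4\,(\lambda_2/\lambda_1)\,(\mathcal L^{t_1}-\mathcal L^{t_2}).$$

#### 3.2.1 Example: Partially-trained three-layer neural networks

In the P-3L model of [1], the coordinates of $\Phi(x)$ are $\sigma(\zeta_j^\top x/\sqrt d)$, where $\zeta_1,\dots,\zeta_D$ are i.i.d. sub-Gaussian vectors. They are independent of the other weights and are not trained.

**Theorem 3 (P-3L NN).** *Suppose that Assumptions 1 and 3 hold and that $\bar G=\mathbb E\,G$ is positive definite. There are $C,\rho>0$, independent of $m$, $D$ and $\delta\in(0,1)$, such that if $\min\{m,D\}\ge C\log(2/\delta)$, then with probability at least $1-\delta$, every GF trajectory satisfies $\mathcal L^t\le\mathcal L^0e^{-\rho t}$ for all $t\ge0$.*

The proof is in Appendix E. Unlike Theorem 3 of [1], this result has no lower bound on $\hat c$.

## 4 A lower bound on the width

The constant $C$ in Theorems 1 and 2 must grow rapidly as $\hat c\to0$. Consider ReLU with

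$$G=\frac18\begin{pmatrix}4&1&-2\\1&4&1\\-2&1&4\end{pmatrix},\qquad y=\big(1,\,1,\,\tfrac1{10}\big)^\top.\tag{7}$$

The spectrum of $G$ lies in $[\frac18,\frac78]$, so $\mathcal L^*=0$ and $y$ is generic.

**Theorem 4 (Exponential width is necessary).** *There is an absolute constant $\eta>0$ such that, for (7) under Assumption 1 and for all $m$ and $\hat c$, the following holds with probability at least $1-6m\,e^{-\eta^2/\hat c^2}$: every GF trajectory has $\mathcal L^t\ge1/200$ for all $t\ge0$.*

The mechanism is early alignment [14, 15]. The first two data points switch off, on the third point, every positive neuron of ordinary size. The proof is in Appendix F.

## 5 Conclusions and limitations

For wide ReLU networks with fixed output weights, global convergence at a linear rate needs neither linearly independent inputs nor a large output scale.

Our constants are poor. The recursion that defines them produces a tower of exponentials whose height depends on the data, and Theorem 4 shows only that one exponential is needed. Where (1) holds, the constants of [1] are much better. For non-generic labels, we do not know whether the linear rate can be made independent of $m$. Bounded activations such as $\tanh$ are not covered. For them some lower bound on $\hat c$ is unavoidable, since $|f_a|\le\hat c\sup|\sigma|$. We also do not treat trained output weights, finite step sizes or generalization.

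## References

[1] Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR 2022. arXiv:2204.10782.

[2] Z. Chen, E. Vanden-Eijnden, J. Bruna. A functional-space mean-field theory of partially-trained three-layer neural networks. JMLR 27, 2026.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[4] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[6] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[7] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115, 2018.

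[8] S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.

[9] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[10] M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[11] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.

[12] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS 2022.

[13] L. Dana, L. Pillaud-Vivien, F. Bach. Convergence of shallow ReLU networks on weakly interacting data. NeurIPS 2025. arXiv:2502.16977.

[14] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.

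[15] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[16] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

[17] B. Kirchheim, E. Kopecká, S. Müller. Do projections stay close together? J. Math. Anal. Appl. 350, 859–871, 2009.

[18] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Additional notations

- We write $\langle v_i\rangle=\frac1m\sum_iv_i$. Relations between time derivatives hold almost everywhere.
- $N\le3^n$ is the number of cells, and $P_{\mathcal J}$ is the orthogonal projection onto $V_{\mathcal J}$.
- We use two standard Chernoff bounds: $\mathbb P(\chi^2_k\ge2k)\le e^{-k/7}$ and $\mathbb P(\mathrm{Bin}(m,p)\le mp/2)\le e^{-mp/8}$.

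In Appendices B and C we normalize the problem. The component of $w_i$ in $\ker X$ is constant and has no effect, so we may assume that $X$ is injective. Then $D\le n$, and $G$ determines $X$ up to an orthogonal change of coordinates. Put $\alpha=\hat c\|X\|$ and $u_i=\alpha w_i$. Replace $X$ by $X/\|X\|$, and use $\alpha^2t$ as the new time. By homogeneity,

$$f=\langle s_i\sigma(Xu_i)\rangle,\qquad\dot u_i=-s_iX^\top(\xi_i\odot r),\qquad u_i(0)\sim\mathcal N(0,\alpha^2I_D).$$

Now $\|X\|=1$, and $u\mapsto\sigma(Xu)$ is $1$-Lipschitz.

## B Proof of Lemma 1

For a cell $F$, let $U_F$ be the subspace of those $u$ for which $(Xu)_a=0$ at every index $a$ where $F$ has sign $0$. Let $\Pi_F$ be the orthogonal projection onto $U_F$. Let $\Delta_F$ be the diagonal matrix with entries $1,0,\beta$ at the indices of sign $1,0,-1$, respectively. Define

$$B_F=\Delta_FX\Pi_F .$$

Then $\|B_F\|\le1$, and $\sigma(Xu)=B_Fu$ for $u\in F$. Since $F$ is relatively open in $U_F$, we have $V_{\mathcal J}=\sum_{F\in\mathcal J}\operatorname{Ran}B_F$. A nonzero vector of $V_{\mathcal J}$ therefore cannot be annihilated by all the $B_F^\top$, $F\in\mathcal J$. As there are finitely many families, there is $\theta\in(0,1]$ such that

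$$\max_{F\in\mathcal J}\|B_F^\top v\|\ge\theta\|P_{\mathcal J}v\|\qquad\text{for all }v\in\mathbb R^n\text{ and all }\mathcal J\ne\emptyset.\tag{8}$$

Let $F$ be the cell containing $u_i(t)$. By (3), $\dot u_i\in U_F$ for almost every $t$. The projection $\Pi_F$ annihilates the rows of $X$ at which $\xi_{ia}$ is ambiguous. Hence

$$\dot u_i=\Pi_F\dot u_i=-s_iB_F^\top r,\qquad\frac d{dt}\sigma(Xu_i)=B_F\dot u_i.\tag{9}$$

Writing $p_F(t)$ for the fraction of neurons in $F$, we obtain

$$\dot r=-\sum_Fp_FB_FB_F^\top r,\qquad\langle\|\dot u_i\|\rangle=\sum_Fp_F\|B_F^\top r\|,\qquad-\dot{\mathcal L}=\sum_Fp_F\|B_F^\top r\|^2.\tag{10}$$

We now regard the $p_F$ as given measurable functions with values in $[0,1]$. A *$\mathcal J$-solution* is a solution of the linear equation $\dot v=-\sum_{F\in\mathcal J}p_FB_FB_F^\top v$. For paths $v$ on an interval $[t_1,t_2]$, define the seminorms

$$\ell_{\mathcal J}(v)=\int_{t_1}^{t_2}\sum_{F\in\mathcal J}p_F\|B_F^\top v\|\,dt,\qquad\mathcal D_{\mathcal J}(v)=\Big(2\int_{t_1}^{t_2}\sum_{F\in\mathcal J}p_F\|B_F^\top v\|^2dt\Big)^{1/2}.$$

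A $\mathcal J$-solution satisfies $\int\|\dot v\|\le\ell_{\mathcal J}(v)$ and $\mathcal D_{\mathcal J}(v)^2=\|v(t_1)\|^2-\|v(t_2)\|^2$.

**Lemma 3.** *Let $\Gamma_j=(80/\theta^3)^{2^j-1}$. If $\dim V_{\mathcal J}\le j$, then every $\mathcal J$-solution on a compact interval satisfies $\ell_{\mathcal J}(v)\le\Gamma_j\mathcal D_{\mathcal J}(v)$.*

Applying Lemma 3 to $v=r$ and the family of all cells gives

$$\ell(t_1,t_2):=\int_{t_1}^{t_2}\langle\|\dot u_i\|\rangle\,dt\le\Gamma_n\sqrt{2(\mathcal L^{t_1}-\mathcal L^{t_2})}.\tag{11}$$

Undoing the normalization proves Lemma 1 with $\Gamma=\Gamma_n\sqrt{2/\lambda_{\max}(G)}$. ∎

### B.1 Proof of Lemma 3

We use induction on $j$. For $j=0$ both sides vanish. Assume the claim for $j-1$.

*Step 1: forced equations.* Let $\dim V_{\mathcal W}\le j-1$, and let $\dot v=-\sum_{F\in\mathcal W}p_FB_FB_F^\top v+g$ on $[t_1,t_2]$ with $g$ integrable. Duhamel's formula gives $v=\tilde v+\int_{t_1}^{t_2}v_\tau\,d\tau$. Here $\tilde v$ is the $\mathcal W$-solution starting from $v(t_1)$. The path $v_\tau$ vanishes before time $\tau$, and afterwards is the $\mathcal W$-solution starting from $g(\tau)$.

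We have $\mathcal D_{\mathcal W}(v_\tau)\le\|g(\tau)\|$, so $\ell_{\mathcal W}(v_\tau)\le\Gamma_{j-1}\|g(\tau)\|$. By Minkowski's inequality, $\mathcal D_{\mathcal W}(\tilde v)\le\mathcal D_{\mathcal W}(v)+\int\|g\|$. Applying the induction hypothesis to $\tilde v$ as well, we get

$$\ell_{\mathcal W}(v)\le\Gamma_{j-1}\Big(\mathcal D_{\mathcal W}(v)+2\int_{t_1}^{t_2}\|g\|\,dt\Big).\tag{12}$$

*Step 2: short intervals.* Let $v$ be a $\mathcal J$-solution with $\dim V_{\mathcal J}\le j$. Replacing $v$ by $P_{\mathcal J}v$ changes neither seminorm, so assume that $v$ takes values in $V_{\mathcal J}$. We may also assume that $v$ never vanishes, since otherwise it vanishes identically.

Call $[t_1,t_2]$ *short* if $\|v(t)-v(t_1)\|\le\frac\theta2\|v(t_1)\|$ throughout. On such an interval, write $\mathcal D=\mathcal D_{\mathcal J}(v)$ and set

$$\mathcal W=\{F\in\mathcal J:\|B_F^\top v(t_1)\|<\theta\|v(t_1)\|\},\qquad\mathcal S=\mathcal J\setminus\mathcal W.$$

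By (8), $V_{\mathcal W}\ne V_{\mathcal J}$, so $\dim V_{\mathcal W}\le j-1$. For $F\in\mathcal S$ we have $\|B_F^\top v\|\ge\frac\theta2\|v(t_1)\|$ on the whole interval. Since $\mathcal D\le\|v(t_1)\|$, this gives

$$\ell_{\mathcal S}(v)\le\frac{\mathcal D^2}{\theta\|v(t_1)\|}\le\frac{\mathcal D}\theta .$$

Treat the terms in $\mathcal S$ as a forcing $g$, for which $\int\|g\|\le\ell_{\mathcal S}(v)$. Then (12) yields

$$\ell_{\mathcal J}(v)\le\frac{\mathcal D}{\theta}+\Gamma_{j-1}\Big(\mathcal D+\frac{2\mathcal D}\theta\Big)\le A\mathcal D,\qquad A:=\frac{4\Gamma_{j-1}}\theta.\tag{13}$$

*Step 3: summation.* Call a short interval *full* if $\|v(t_2)-v(t_1)\|=\frac\theta2\|v(t_1)\|$. On a full interval, $\ell_{\mathcal J}(v)\ge\frac\theta2\|v(t_1)\|$. So by (13),

$$\ell_{\mathcal J}(v)\le\frac{2\,\ell_{\mathcal J}(v)^2}{\theta\|v(t_1)\|}\le\frac{2A^2\big(\|v(t_1)\|^2-\|v(t_2)\|^2\big)}{\theta\|v(t_1)\|}\le\frac{4A^2}\theta\big(\|v(t_1)\|-\|v(t_2)\|\big).$$

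On any compact interval, $v$ is Lipschitz and bounded away from $0$. The interval therefore splits into finitely many full intervals followed by one short interval. The bounds for the full intervals telescope. Since $x-x'\le\sqrt{x^2-x'^2}$ for $x\ge x'\ge0$, on the whole interval we obtain

$$\ell_{\mathcal J}(v)\le\Big(\frac{4A^2}\theta+A\Big)\mathcal D_{\mathcal J}(v)\le\frac{80\,\Gamma_{j-1}^2}{\theta^3}\mathcal D_{\mathcal J}(v)=\Gamma_j\mathcal D_{\mathcal J}(v).\qquad∎$$

## C Proof of Theorem 1

Each $B_F^\top$ vanishes on $V^\perp$. Thus (9)–(11) remain true if $y$ is replaced by its projection onto $V$, and we make this replacement. Now $r\in V$ and $\mathcal E=\frac12\|r\|^2$.

**Constants.** Choose $\gamma>0$ such that, for every family $\mathcal J$,

$$\operatorname{dist}(y,V_{\mathcal J})\le2\gamma\quad\Longrightarrow\quad y\in V_{\mathcal J}.\tag{14}$$

Choose unit vectors $e_j$, $j\le\dim V$, such that the vectors $\sigma(Xe_j)$ form a basis of $V$. Choose $\mu\in(0,1]$ such that $\max_j|v^\top\sigma(Xe_j)|\ge\mu\|v\|$ for all $v\in V$. Set

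$$M=\|y\|+\alpha\sqrt{2n},\qquad J=\lfloor4\Gamma_nM/(\mu\gamma)\rfloor+1 .$$

With $g\sim\mathcal N(0,I_D)$ and $T_0=0$, define for $0\le k<J$

$$R_k=\frac{8(1+MT_k)}\mu,\qquad q_k=\frac14\,\mathbb P\big(\|\alpha g-R_ke_1\|\le1\big),\qquad T_{k+1}=T_k+\frac1{q_k},$$

and let $q=\min_kq_k>0$. None of these quantities depends on $m$.

**The initialization.** Let $\mathcal G$ be the event that $\langle\|u_i(0)\|^2\rangle\le2n\alpha^2$ and that, for all $k<J$, all $j$ and both signs $s$, the set

$$I_{k,j,s}=\{i:\ s_i=s,\ \|u_i(0)-R_ke_j\|\le1\}$$

has at least $q_km$ elements. By rotation invariance, its size has law $\mathrm{Bin}(m,2q_k)$. Hence

$$\mathbb P(\mathcal G^c)\le e^{-m/7}+2nJe^{-mq/4}\le3nJe^{-mq/4}.$$

This is at most $\delta$ if $m\ge\frac4q\log(3nJ/\delta)$, which determines $C$. On $\mathcal G$ we have $\|r\|\le M$ at all times, and so $\|\dot u_i\|\le M$ by (9).

Let $t_*=\inf\{t\ge0:\|r(t)\|\le\gamma\}$. The next two lemmas describe the flow before and after $t_*$.

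**Lemma 4.** *On $\mathcal G$, we have $t_*\le T_J$, and $-\dot{\mathcal E}\ge\frac12q\mu^2\mathcal E$ on $[0,t_*)$.*

**Lemma 5.** *Let $Q_*=(\alpha\sqrt{2n}+MT_J)^2\exp\big(2\|y\|N^2\Gamma_n/(\theta\gamma)\big)$. On $\mathcal G$, for $t\ge t_*$,*

$$-\dot{\mathcal E}\ge\frac{\theta^2}2\max\Big\{\frac1m,\ \frac{\mathcal E}{2N^2Q_*}\Big\}\,\mathcal E.$$

*If $y$ is generic, then also $-\dot{\mathcal E}\ge\dfrac{2\theta^2\gamma^2}{N^2Q_*}\,\mathcal E$.*

Since $\mathcal E\le M^2/2$, the two lemmas give $-\dot{\mathcal E}\ge\rho\max\{1/m,\mathcal E\}\,\mathcal E$ on $[0,\infty)$, for some $\rho>0$ independent of $m$. For generic $y$ they give $-\dot{\mathcal E}\ge\rho\mathcal E$. Integrating, and multiplying $\rho$ by $\alpha^2$ to return to the original time, proves (5) and (6). By (11) the trajectory has finite length. It therefore converges, and its limit has $\mathcal E=0$. ∎

### C.1 Proof of Lemma 4

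We first derive an inequality for a single neuron, of the kind used to study early alignment [14, 15]. Put $E_i=-s_ir^\top\sigma(Xu_i)$. By (9),

$$E_i=u_i^\top\dot u_i,\qquad\dot E_i=\|\dot u_i\|^2-s_i\dot r^\top\sigma(Xu_i).$$

While $u_i\ne0$, let $\psi_i=E_i/\|u_i\|$. Then $\psi_i=\frac d{dt}\|u_i\|$ and $|\psi_i|\le\|\dot u_i\|$. Hence

$$\dot\psi_i=\frac{\|\dot u_i\|^2-\psi_i^2}{\|u_i\|}-\frac{s_i\dot r^\top\sigma(Xu_i)}{\|u_i\|}\ge-\|\dot r\|.\tag{15}$$

Set $t_0=0$. Let $t_{k+1}$ be the minimum of $t_*$ and the first time $t$ at which $\ell(t_k,t)=\mu\gamma/4$. We show by induction that $t_k\le T_k$ for all $k\le J$.

Suppose that $k<J$ and $t_k\le T_k$. If $t_k=t_*$, then $t_{k+1}=t_k\le T_{k+1}$. Otherwise, write $r_k=r(t_k)$, so that $\|r_k\|>\gamma$. Choose $j$ and $s$ with $-s\,r_k^\top\sigma(Xe_j)\ge\mu\|r_k\|$. For $i\in I_{k,j,s}$,

$$\|u_i(t_k)-R_ke_j\|\le1+MT_k=\mu R_k/8 .$$

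Therefore $E_i(t_k)\ge\frac78\mu R_k\|r_k\|$ and $0<\|u_i(t_k)\|\le\frac98R_k$, so $\psi_i(t_k)\ge\frac34\mu\|r_k\|$.

On $[t_k,t_{k+1})$ we have $\int\|\dot r\|\le\mu\gamma/4$ by (10). By (15), $\psi_i\ge\frac12\mu\|r_k\|$ there for as long as $u_i\ne0$. But then $\|u_i\|$ is increasing, so $u_i$ does not reach $0$. Thus $\|\dot u_i\|\ge\frac12\mu\|r_k\|$ on all of $[t_k,t_{k+1})$. Averaging over the neurons gives

$$\langle\|\dot u_i\|\rangle\ge\tfrac12q_k\mu\gamma,\qquad-\dot{\mathcal E}=\langle\|\dot u_i\|^2\rangle\ge\tfrac14q_k\mu^2\|r_k\|^2\ge\tfrac12q\mu^2\mathcal E .$$

The first inequality shows that $t_{k+1}-t_k\le1/(2q_k)$, which completes the induction.

If $t_J<t_*$, then $\ell(0,t_J)=J\mu\gamma/4>\Gamma_nM$, contradicting (11). So $t_*=t_J\le T_J$, and the second inequality holds on all of $[0,t_*)$. ∎

### C.2 Proof of Lemma 5

Let $Q=\langle\|u_i\|^2\rangle$ and $z_F=\langle s_iu_i\mathbf 1_{u_i\in F}\rangle$. Then $f=\sum_FB_Fz_F$, and $\|z_F\|^2\le p_FQ$ by Cauchy–Schwarz. For $0<\varepsilon\le\gamma$, consider the time-dependent family

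$$\mathcal H_\varepsilon=\{F:\|z_F\|\ge\varepsilon/N\}.$$

The other cells contribute a vector of norm at most $\varepsilon$ to $f$. For $t\ge t_*$ we have $\|f-y\|\le\gamma$, so (14) applies. We conclude that

$$\operatorname{dist}(f,V_{\mathcal H_\varepsilon})\le\varepsilon,\qquad y\in V_{\mathcal H_\varepsilon},\qquad p_FQ\ge\varepsilon^2/N^2\quad\text{for }F\in\mathcal H_\varepsilon.\tag{16}$$

*The second moment stays bounded.* By (9), $\dot Q=-2r^\top f=-2\|r\|^2-2r^\top y$. Using (16) with $\varepsilon=\gamma$, and then (8),

$$\dot Q\le2\|y\|\,\|P_{\mathcal H_\gamma}r\|\le\frac{2\|y\|}\theta\sum_{F\in\mathcal H_\gamma}\|B_F^\top r\|\le\frac{2\|y\|N^2}{\theta\gamma^2}\,Q\sum_Fp_F\|B_F^\top r\|.$$

By (10) and (11), the last sum has integral at most $\Gamma_n\gamma$ over $[t_*,\infty)$. By Lemma 4, $Q(t_*)\le(\alpha\sqrt{2n}+MT_J)^2$. Grönwall's inequality gives $Q\le Q_*$ on $[t_*,\infty)$.

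*Generic labels.* In this case (16) forces $V_{\mathcal H_\gamma}=V$. By (8), some $F\in\mathcal H_\gamma$ has $\|B_F^\top r\|\ge\theta\|r\|$. This cell has $p_F\ge\gamma^2/(N^2Q_*)$, and the claim follows from (10).

*Arbitrary labels.* Suppose that $r\ne0$, and take $\varepsilon=\|r\|/2$. By (16), $\operatorname{dist}(r,V_{\mathcal H_\varepsilon})\le\|r\|/2$, so $\|P_{\mathcal H_\varepsilon}r\|\ge\|r\|/2$. By (8), some $F\in\mathcal H_\varepsilon$ has $\|B_F^\top r\|^2\ge\theta^2\mathcal E/2$. This cell contains a neuron, so $p_F\ge1/m$. By (16), also $p_F\ge\mathcal E/(2N^2Q_*)$. The claim again follows from (10). ∎

### C.3 Proof of Corollary 1

The first step is standard. If $v\perp V$, then $\sum_av_a\sigma(x_a^\top w)=0$ for all $w$. The hyperplanes $x_a^\perp$ are distinct, so each contains a point lying on none of the others. At that point, $\sigma(x_a^\top w)$ is the only one of the $n$ functions that is not differentiable, so $v_a=0$. Hence $V=\mathbb R^n$ and $\mathcal L^*=0$.

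Now fix nonzero labels. The set of inputs for which $y$ is not generic is semialgebraic, hence measurable. Write $x_a=\tau_a\omega_a$ with $\tau_a>0$ and $\|\omega_a\|=1$. Since $d\ge2$, almost every choice of directions is pairwise non-parallel. Fix such a choice.

The cells do not depend on $\tau$, and by homogeneity $V_{\mathcal J}(x)=\operatorname{diag}(\tau)V_{\mathcal J}(\omega)$. So $y$ is non-generic only if $(y_a/\tau_a)_a$ lies in one of finitely many fixed proper subspaces. The map $\tau\mapsto(y_a/\tau_a)_a$ is a diffeomorphism onto an open orthant, so these $\tau$ form a null set. Fubini's theorem and Theorem 1 finish the proof. ∎

## D Proof of Theorem 2

We return to the original variables. Put $\kappa=\lambda_2/\lambda_1$ and $v_i=\xi_i\odot r$. By (2) and (4),

$$\dot h_i=-c_iGv_i,\qquad r_a\dot r_a=-\hat c^2\langle v_{ia}(Gv_i)_a\rangle,\qquad-\dot{\mathcal L}=\hat c^2\langle v_i^\top Gv_i\rangle\ge\hat c^2\lambda_1\langle\|v_i\|^2\rangle.\tag{17}$$

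**Constants.** Set

$$\gamma=\tfrac13\big(\min_a|y_a|-b\hat c\big),\qquad M=\|y\|+\hat c\big(\sqrt n\,|\sigma(0)|+L\sqrt{2n\lambda_2}\big),\qquad S=\hat c\lambda_2LM,$$

$$\omega=\frac K{4\kappa L\sqrt n}\le\frac14,\qquad\eta_j=\frac{\gamma\,\omega^j}{\sqrt n},\qquad\varepsilon=\eta_n,\qquad J=\lfloor2\kappa M^2/\varepsilon^2\rfloor+1 .$$

Starting from $T_0=0$, define for $0\le k<J$

$$R_k=ST_k+|z_0|+1+\frac{2b\sqrt nM}{\varepsilon K},\qquad T_{k+1}=T_k+\frac{2M^2}{\hat c^2\lambda_1K^2\varepsilon^2q_k}.$$

Here $4q_k>0$ is the integral of $(2\pi\lambda_2)^{-n/2}e^{-\|h\|^2/(2\lambda_1)}$ over the set

$$O_{k,a}=\{h\in\mathbb R^n:\ h_a\ge R_k,\ \ h_{a'}\le-R_k\text{ for all }a'\ne a\}.$$

The integral does not depend on $a$, and the integrand is a lower bound for the density of $h_i(0)\sim\mathcal N(0,G)$.

**The initialization.** We work on the event that:

- $\langle\|h_i(0)\|^2\rangle\le2n\lambda_2$ and $\hat c\,|\sigma_0\langle s_i\rangle|\le\gamma$;
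- for all $k<J$, all $a$ and both signs $s$, at least $q_km$ neurons have $s_i=s$ and $h_i(0)\in O_{k,a}$.

By the Chernoff and Hoeffding bounds, this event has probability at least $1-\delta$ if $m\ge C\log(2/\delta)$, with $C$ depending only on the quantities listed in the theorem. On it, $\|r\|\le M$ and $\|\dot h_i\|\le S$ at all times. Let $t_*=\inf\{t\ge0:\|r(t)\|\le\gamma\}$.

**Before $t_*$.** Set $t_0=0$. Let $t_{k+1}$ be the minimum of $t_*$ and the first $t\ge t_k$ with $\|r(t)-r(t_k)\|=\varepsilon$. We again show by induction that $t_k\le T_k$. It suffices to consider $k<J$ with $t_k\le T_k$ and $t_k<t_*$.

Some coordinate of $r(t_k)$ has modulus at least $\eta_0$. Hence one of the $n$ intervals $[\eta_{j+1},\eta_j)$, $0\le j<n$, contains no $|r_a(t_k)|$. Fix such a $j$. Let $\bar r$ be obtained from $r(t_k)$ by setting to zero all coordinates of modulus less than $\eta_j$. Then $\bar r\ne0$, and on $[t_k,t_{k+1})$,

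$$\|r-\bar r\|\le\varepsilon+\sqrt n\,\eta_{j+1}\le\frac{K\eta_j}{2\kappa L}.$$

Define $E_i=-s_i\sum_a\bar r_a(\sigma(h_{ia})-\sigma_0)$ and $\bar v_i=\xi_i\odot\bar r$. Suppose that $E_i>b\sqrt nM$ at some time in this interval. Since $\sum_a|\bar r_a|\le\sqrt nM$, some $a$ with $\bar r_a\ne0$ has $h_{ia}>z_0$. Hence $\|\bar v_i\|\ge K\eta_j$ and $\|v_i-\bar v_i\|\le\|\bar v_i\|/(2\kappa)$. It follows that

$$\dot E_i=\hat c\,\bar v_i^\top Gv_i\ge\tfrac12\hat c\lambda_1\|\bar v_i\|^2>0,\qquad\|v_i\|\ge K\varepsilon/2 .$$

So if $E_i(t_k)>b\sqrt nM$, this inequality persists on $[t_k,t_{k+1})$, and $\|v_i\|\ge K\varepsilon/2$ there.

Pick $a$ with $\bar r_a\ne0$, and consider the neurons with $s_i=-\operatorname{sign}\bar r_a$ and $h_i(0)\in O_{k,a}$. At time $t_k$ they satisfy $h_{ia'}\le z_0$ for $a'\ne a$, and $h_{ia}-z_0>2b\sqrt nM/(\varepsilon K)$. By Assumption 3,

$$E_i(t_k)\ge\varepsilon K(h_{ia}-z_0)-b\sqrt nM>b\sqrt nM .$$

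There are at least $q_km$ such neurons, so (17) gives

$$-\dot{\mathcal L}\ge\tfrac14\hat c^2\lambda_1K^2\varepsilon^2q_k\qquad\text{on }[t_k,t_{k+1}).\tag{18}$$

Since $0\le\mathcal L\le M^2/2$, we get $t_{k+1}\le T_{k+1}$. If $t_J<t_*$, Lemma 2 would give $J\varepsilon^2\le2\kappa M^2$, which is false. Thus $t_*=t_J\le T_J$.

**After $t_*$.** For every $a$,

$$\hat c\,\langle|\sigma(h_{ia})-\sigma_0|\rangle\ge|f_a|-\gamma\ge|y_a|-2\gamma\ge b\hat c+\gamma .$$

Since $|\sigma(z)-\sigma_0|\le b+L(z-z_0)_+$, this implies $\langle(h_{ia}-z_0)_+\rangle\ge\gamma/(\hat cL)$. Let $Z=\langle\|h_i-z_0\mathbf 1\|^2\rangle^{1/2}$, which is therefore positive. By Cauchy–Schwarz, a fraction at least $\gamma^2/(\hat cLZ)^2$ of the neurons has $h_{ia}>z_0$. By (17),

$$-\dot{\mathcal L}\ge A^2\|r\|^2/Z^2,\qquad A:=\sqrt{\lambda_1}\,K\gamma/L.\tag{19}$$

While $r\ne0$, (4) and (19) give

$$\dot Z\le\sqrt{\lambda_2(-\dot{\mathcal L})}\le\sqrt{\lambda_2}\,\frac{(-\dot{\mathcal L})\,Z}{A\|r\|}=-\frac{\sqrt{\lambda_2}}A\,Z\,\frac d{dt}\|r\| .$$

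If $r$ reaches $0$, the flow stops. Hence, for all $t\ge t_*$,

$$Z\le\big(\sqrt{2n\lambda_2}+\sqrt n\,|z_0|+ST_J\big)\,e^{\sqrt{\lambda_2}\gamma/A}.$$

Together with (18), (19) and $\mathcal L\le M^2/2$, this gives $-\dot{\mathcal L}\ge\rho\mathcal L$ on $[0,\infty)$, with $\rho$ depending only on the stated quantities. ∎

### D.1 Proof of Lemma 2

By (17),

$$\sum_a\Big|\frac d{dt}\big(r_a|r_a|\big)\Big|=2\sum_a|r_a\dot r_a|\le2\hat c^2\lambda_2\langle\|v_i\|^2\rangle\le-2\kappa\dot{\mathcal L}.$$

Integrate over $[t_1,t_2]$, and use $(x-x')^2\le2\big|\,x|x|-x'|x'|\,\big|$, which holds for all real $x,x'$. ∎

## E Proof of Theorem 3

The concentration step is that of [1, Lemma 4]. Each entry of $G$ is an average of $D$ i.i.d. sub-exponential variables. By Bernstein's inequality [19, Theorem 2.8.1] and a union bound, $\|G-\bar G\|\le\frac12\lambda_{\min}(\bar G)$ with probability at least $1-2n^2e^{-cD}$, where $c>0$ does not depend on $D$.

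On this event, the spectrum of $G$ lies in $[\frac12\lambda_{\min}(\bar G),\,2\lambda_{\max}(\bar G)]$. Condition on the embedding, and apply Theorem 2 with this interval and with $\delta/2$. Its constants depend on the embedding only through the interval. ∎

## F Proof of Theorem 4

Put $H_i=\hat ch_i$ and $\nu=y-f$, and use $\hat c^2t$ as the time. Then

$$f=\langle s_i\sigma(H_i)\rangle,\qquad\dot H_i=s_iG(\xi_i\odot\nu),\qquad\xi_i\in[0,1]^3 .$$

Each $H_{ia}(0)$ has law $\mathcal N(0,\hat c^2/2)$. So with probability at least $1-6me^{-\eta^2/\hat c^2}$, we have $0<|H_{ia}(0)|\le\eta$ for all $i$ and $a$. We show that this event implies the conclusion when $\eta$ is small. All $O(\cdot)$ constants below are absolute.

Call a neuron *live* if $s_i=1$ and some coordinate of $H_i(0)$ is positive. Let $p$ be the fraction of live neurons. The other neurons with $s_i=1$ never move and output zero. If $p=0$, then $f_3\le0$ forever and we are done, so assume $p>0$.

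For a neuron with $s_i=-1$, we have $\frac d{dt}H_i^\top G^{-1}H_i=-2\nu^\top\sigma(H_i)$. Such neurons therefore remain $O(\eta)$ for as long as all coordinates of $\nu$ stay nonnegative.

*Step 1: alignment.* Suppose that $\|\nu-y\|_\infty\le0.01$, and consider a live neuron, dropping the index $i$. From (7), almost everywhere:

(a) if $H_1>0$ or $H_2>0$, then $8\dot H_1\ge0.77$;

(b) if some $H_a>0$, then $8\dot H_2\ge0.09$;

(c) if $H_1>0$, then $8\dot H_3\le-0.53$;

(d) if $H_1\le0$, then $\dot H_3\ge0$.

For (d) with $H_1=0$, use (3) and the identity $8(\dot H_1+2\dot H_3)=3\xi_2\nu_2+6\xi_3\nu_3$.

By (a), (b) and (d), a live neuron always has a positive coordinate. All speeds are $O(1)$, since $\|\nu\|$ is nonincreasing. Applying (b), (a) and (c) in turn, there is a time $t_1=O(\eta)$ at which every live neuron lies in

$$\mathcal C=\{H_1>0,\ H_2>0,\ H_3<0\}.$$

Up to time $t_1$ all neurons are $O(\eta)$, so the hypothesis on $\nu$ does hold for small $\eta$.

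*Step 2: fitting the first two points.* Let $t_e>t_1$ be the first time at which a live neuron leaves $\mathcal C$. On $[t_1,t_e)$ we have $f_3\le0$, so $\nu_3\ge0.1$ and $\mathcal L\ge1/200$.

On this interval all live neurons have the same velocity. Put $Y=p\,(H_i-H_i(t_1))$ for any live $i$. Then $pH_i=Y+O(\eta)$ and $\dot Y=pG(\nu_1,\nu_2,0)^\top$. In particular, $Y_3=(2Y_2-3Y_1)/5$.

Let primes denote restriction to the first two coordinates. The matrix $G'$ has eigenvalues $5/8$ and $3/8$, the first with eigenvector $\mathbf 1$. As long as $\nu\ge0$, we have $\nu'=\mathbf 1-Y'+O(\eta)$ and $\dot Y'=pG'\nu'$. Variation of constants gives, uniformly in $p$,

$$Y'=(1-\chi)\mathbf 1+O(\eta),\qquad\nu'=\chi\mathbf 1+O(\eta),\qquad\chi:=e^{-5p(t-t_1)/8}.$$

Let $t_2$ be the time at which $\chi=\sqrt\eta$. For small $\eta$, a continuity argument shows that $\nu_1,\nu_2\in[0.9\chi,1.1\chi]$ up to time $\min\{t_2,t_e\}$. The live neurons then have $\dot H_1,\dot H_2>0>\dot H_3$, so $t_e>t_2$. At time $t_2$,

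$$Y=(1,1,-\tfrac15)^\top+O(\sqrt\eta),\qquad\mathcal L=\tfrac1{200}+O(\eta).$$

*Step 3: trapping.* On $[t_2,t_e)$ the loss can decrease by only $O(\eta)$. By Lemma 1,

$$\int_{t_2}^{t_e}\|\dot Y\|\,dt\le\int_{t_2}^{t_e}\langle\|\dot H_i\|\rangle\,dt=O(\sqrt\eta).$$

Hence every live neuron satisfies $pH_i=(1,1,-\frac15)^\top+O(\sqrt\eta)$ on $[t_2,t_e)$. For small $\eta$ it stays away from the boundary of $\mathcal C$, so $t_e=\infty$. Thus $\mathcal L^t\ge1/200$ for $t\ge t_1$, and by monotonicity for all $t\ge0$. ∎
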